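# A Short Proof of the Weighted Majority Regret Bound for the Multi-Period Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Neil and Chaudhary bounded the regret of their Weighted Majority Newsvendor algorithm, WMN, in terms of the regret of the best fixed order. We prove their theorem, with the same constants and for every update rule they allow, in four displayed formulas. The simplification is an exact identity for the regret of an expert, in which the discretization cost appears as an additive constant. It replaces the case analysis of the original proof and needs no Lipschitz estimate, triangle inequality, or minimax result. We also give short proofs of the bounds for the two companion algorithms, WMNS and FPL.

## 1 Introduction

A vendor stocks $x$ newspapers at a price of $c$ each, then learns the day's demand $d$ and sells what he can at a price of $r$ each. Unsold copies are worthless, so he earns $r\min\{d,x\}-cx$. Had he known the demand, he would have earned $(r-c)d$. The difference is his *regret*.

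Suppose this is repeated for $t$ periods, and nothing is known about the demands except that they lie in $[m,M]$. A natural benchmark is STOPT, the best single order quantity in hindsight. O'Neil and Chaudhary [12] compete with it by cutting $[m,M]$ into $n$ buckets, placing one "expert" order quantity in each, and combining the experts with Weighted Majority [10].

Their bound has two ingredients. One is the classical estimate for the total weight of the experts. The other is that the expert in STOPT's bucket loses at most

$$\Delta=\frac{c(M-m)(r-c)}{nr}$$

per period against STOPT. They obtain this by placing the demand below, inside, or above the bucket, and locating the worst static order in each case.

Our observation is that there is nothing to optimize. Imagine a vendor who pays the larger of two charges: one for leftovers, computed as if he had ordered the *bottom* of the bucket, and one for shortages, computed as if he had ordered the *top*. He pays no more than the regret of any real order in the bucket. The expert's regret is *exactly* $\Delta$ more than he pays, whatever the demand.

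## 2 Goals of This Paper

Our goal is a short, self-contained proof of the main bound of [12], Theorem 4.1. Appendix A contains all of it. The only outside facts used are that $1-z\le e^{-z}$ and that a maximum of two affine functions is convex.

Appendices B and C apply the same identity to the other two algorithms of [12]. They are not needed for the main theorem.

## 3 Related Work

### The Newsvendor Problem

The closest work is [12], from which we take the algorithms and the bounds to be proved. The position of an expert in its bucket is the minimax regret order described by Vairaktarakis [13], which balances the regrets at the two endpoints. We use this balance, but not the optimality of the order. Later expert-based approaches include those of Levina et al. [9], and of Lugosi, Markakis and Neu [11] for censored demands.

Newsvendor regret is a multiple of the pinball loss of Koenker and Bassett [8], and its expression as a maximum of two affine functions is standard. Biau and Patra [3] use the convexity and the triangle inequality of this loss when aggregating experts for quantile prediction.

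### Learning from Experts

Bounding the total weight from above and below is the method of Littlestone and Warmuth [10], also used by Freund and Schapire [6]. Its extension to convex losses is textbook material [5]. A unified treatment of shifting benchmarks is given in [4]. We claim no novelty for these techniques, or for the weight floor argument in Appendix B, which comes from [10, 12].

Follow the Perturbed Leader, in the form used here, and the idea of bounding the leader's lead by memorylessness are due to Kalai and Vempala [7]. Appendix C combines that idea with the expected-maximum potential and the hazard rate condition of Abernethy et al. [1, 2].

## 4 Algorithms

Throughout, $0<c\le r$, $m<M$, $n\ge1$, and

$$\mathbb C=(M-m)\max\{c,\,r-c\}.$$

We write $\operatorname{Reg}(\mathrm{ALG})$ for the regret of ALG summed over the $t$ periods. The parameters $\beta$ and $\delta$ lie in $(0,1)$. At the value 1, the bounds of [12] have a zero denominator.

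### STOPT

This benchmark sees all the demands and uses in every period the one order $y\in[m,M]$ of least total regret.

### WMN

WMN orders a weighted average of the $n$ experts' quantities. It then shrinks each weight according to that expert's regret, at a rate set by $\beta$. Appendix A gives the details and proves the following.

**Theorem 4.1** (O'Neil and Chaudhary). *For every sequence of $t$ demands in $[m,M]$,*

$$\operatorname{Reg}(\mathrm{WMN})\le\frac{\mathbb C\ln n}{1-\beta}+\frac{\ln(1/\beta)}{1-\beta}\left(\frac{c(M-m)(r-c)t}{nr}+\operatorname{Reg}(\mathrm{STOPT})\right).$$

### WMNS and SSTOPT

WMNS sets aside any expert whose weight is at most $\delta$ times the average. Its benchmark, SSTOPT, splits the periods into $k$ consecutive blocks and uses the best fixed order on each. Appendix B proves the following.

**Theorem 4.2** (O'Neil and Chaudhary). *For every sequence of $t$ demands in $[m,M]$,*

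$$\operatorname{Reg}(\mathrm{WMNS})\le\frac{k\,\mathbb C\ln\frac{n}{\beta\delta}+\ln(1/\beta)\bigl(\Delta t+\operatorname{Reg}(\mathrm{SSTOPT})\bigr)}{(1-\beta)(1-\delta)}.$$

### FPL

FPL follows the expert whose past regret is smallest after a random perturbation of scale $2\mathbb C/\epsilon$. Appendix C states the rule precisely and proves the following.

**Theorem 4.3.** *For every $\epsilon>0$ and every fixed sequence of $t$ demands in $[m,M]$,*

$$E[\operatorname{Reg}(\mathrm{FPL})]\le\frac{(2+\epsilon)\,\mathbb C(1+\ln n)}{\epsilon}+\Bigl(1+\frac\epsilon2\Bigr)\bigl(\Delta t+\operatorname{Reg}(\mathrm{STOPT})\bigr).$$

This implies the corresponding bound of [12], which assumes $\epsilon\le1$ and has $4$ and $1+\epsilon$ in place of $2+\epsilon$ and $1+\epsilon/2$.

## 5 Comparing the Proofs

We know of three other routes toward Theorem 4.1. All use the classical weight estimate, as ours does. They differ in how they pass from the experts to STOPT.

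**The original proof.** In [12], the weight estimate is derived by expanding the profit into three sums and exchanging a sum with a minimum. This gives a bound against the best expert. A separate claim then compares the experts with STOPT through three cases, each requiring a worst-case choice of static order, and one relying on [13]. Below, formula (2) replaces the expansion, and formula (3) replaces the entire claim.

**Lipschitz rounding.** The usual shortcut multiplies the Lipschitz constant $K=\max\{c,r-c\}$ by the distance to the nearest expert, which can be $K(M-m)/(nr)$. For $c<r$, the product exceeds $\Delta$ by the factor $K/\min\{c,r-c\}$. This factor is unbounded, and is 3 at the prices $r=4$, $c=1$ used in [12]. The shortcut gives the stated constant only when $r=2c$.

**The triangle inequality.** The right constant can be recovered by combining two further results: the triangle inequality for the pinball loss [3, Lemma 5.3], and the maximum regret within a bucket [13]. Formula (3) needs neither, since it only takes a common constant out of a maximum.

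The constant $\Delta$ in (3) is the best possible. If every demand is $m$, then STOPT has no regret, while every expert, and every average of experts, has regret at least $\Delta$ per period.

## 6 Conclusion

Newsvendor regret is the larger of an increasing and a decreasing affine function of the order. This makes it convex, which is what Weighted Majority needs. It also lets us move the two functions separately to opposite ends of a bucket, and at the balanced order both moves save the same amount $\Delta$. The regret bounds need nothing else from the newsvendor problem beyond the range of the regret.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, pages 807–823, 2014.

[2] J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015.

[3] G. Biau and B. Patra. Sequential quantile prediction of time series. arXiv:0908.2503, 2009.

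[4] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

[8] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

[9] T. Levina, Y. Levin, J. McGill, M. Nediak, and V. Vovk. Weak aggregating algorithm for the distribution-free perishable inventory problem. *Operations Research Letters*, 38(6):516–521, 2010.

[10] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

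[11] G. Lugosi, M. G. Markakis, and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739, 2017.

[12] S. O'Neil and A. Chaudhary. Comparing online learning algorithms to stochastic approaches for the multi-period newsvendor problem. In *ALENEX*, 2008.

[13] G. L. Vairaktarakis. Robust multi-item newsboy models with a budget constraint. *International Journal of Production Economics*, 66:213–226, 2000.

## A WMN Operation and Bounds

### Definitions

The regret of order $x$ at demand $d$ is

$$R(x,d)=(r-c)d-r\min\{d,x\}+cx=\max\{c(x-d),\ (r-c)(d-x)\}.\tag{1}$$

It is convex in $x$, and lies in $[0,\mathbb C]$ for $x,d\in[m,M]$.

The bucket endpoints are $q_i=m+i(M-m)/n$ for $0\le i\le n$. For $1\le i\le n$, expert $i$ always recommends $x_i=\bigl((r-c)q_i+cq_{i-1}\bigr)/r$, a point of $[q_{i-1},q_i]$.

### Algorithm WMN

Each weight $w_i$ starts at 1, and $s=\sum_i w_i$ denotes the current total. In each period, WMN orders $\gamma=\sum_i w_ix_i/s$. After seeing the demand $d$, it multiplies each $w_i$ by any factor $F_i$ satisfying $\beta^{R(x_i,d)/\mathbb C}\le F_i\le 1-(1-\beta)R(x_i,d)/\mathbb C$.

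### Analysis

By the upper bound on $F_i$ and the convexity of $R$, the total weight $s'$ after a period satisfies

$$s'\le s-\frac{1-\beta}{\mathbb C}\sum_i w_iR(x_i,d)\le s\Bigl(1-\frac{1-\beta}{\mathbb C}R(\gamma,d)\Bigr)\le s\,e^{-(1-\beta)R(\gamma,d)/\mathbb C}.\tag{2}$$

### A.1 Comparing an Expert with Its Bucket

The definition of $x_i$ gives $c(x_i-q_{i-1})=(r-c)(q_i-x_i)=\Delta$. Take this constant out of both terms of the maximum in (1). For every $d$ and every $y\in[q_{i-1},q_i]$,

$$R(x_i,d)=\Delta+\max\{c(q_{i-1}-d),\ (r-c)(d-q_i)\}\le\Delta+R(y,d).\tag{3}$$

*Proof of Theorem 4.1.* Let bucket $i$ contain STOPT's order. Bound the final weight of expert $i$ from below using (3) and the lower bound on $F_i$. Bound the final total weight from above using (2). This gives

$$\beta^{(\Delta t+\operatorname{Reg}(\mathrm{STOPT}))/\mathbb C}\ \le\ w_i^{\rm final}\ \le\ s^{\rm final}\ \le\ n\,e^{-(1-\beta)\operatorname{Reg}(\mathrm{WMN})/\mathbb C}.\tag{4}$$

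Taking logarithms and rearranging gives the theorem. ∎

## B WMNS Operation and Bounds

### Algorithm WMNS

In each period, let $U=\{i:w_i>\delta s/n\}$ and $s_U=\sum_{i\in U}w_i$. The other experts weigh at most $\delta s$ in total, so $s_U\ge(1-\delta)s>0$. WMNS orders $\gamma=\sum_{i\in U}w_ix_i/s_U$ and updates only the weights in $U$. The initial weights and update factors are those of WMN.

### Analysis

Convexity now gives $\sum_{i\in U}w_iR(x_i,d)\ge s_UR(\gamma,d)\ge(1-\delta)sR(\gamma,d)$. The computation in (2), summed over $U$, therefore yields

$$s'\le s\,e^{-(1-\beta)(1-\delta)R(\gamma,d)/\mathbb C}.$$

Every weight, updated or not, is multiplied by at least $\beta^{R(x_i,d)/\mathbb C}\ge\beta$.

Moreover, $w_i\ge\beta\delta s/n$ at all times. This holds initially. It persists because $s$ never increases, and a weight changes only when it exceeds $\delta s/n$.

*Proof of Theorem 4.2.* Consider one block of SSTOPT, of length $\tau$. Let $A$ and $B$ be the regrets of WMNS and SSTOPT on the block, and let bucket $i$ contain SSTOPT's order there. As in (4),

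$$\frac{\beta\delta}{n}\,s^{\rm start}\,\beta^{(\Delta\tau+B)/\mathbb C}\le w_i^{\rm end}\le s^{\rm end}\le s^{\rm start}e^{-(1-\beta)(1-\delta)A/\mathbb C}.$$

Cancel $s^{\rm start}$, take logarithms, and add over the $k$ blocks. ∎

## C FPL Operation and Bounds

### Definitions

Put $\eta=\epsilon/(2\mathbb C)$, and let $L_i$ be the regret accumulated so far by expert $i$. Let $Z_1,\dots,Z_n$ be independent standard exponential variables, either all positive or all given fair random signs. Both forms occur in [7].

In either form, the density is at most the tail probability $P(Z_i>z)$. Hence $e^zP(Z_i>z)$ is nondecreasing, that is,

$$P(Z_i>a+u)\ge e^{-u}P(Z_i>a)\qquad(a\in\mathbb R,\ u\ge0).\tag{5}$$

### Algorithm FPL

In each period, draw the $Z_i$ and follow the expert $I$ with the largest score $Z_i-\eta L_i$.

This is the rule of Kalai and Vempala which [12] invokes. The formula printed in [12] maximizes the perturbed regret, which we treat as a sign misprint. As in [7], the guarantee concerns expected regret.

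### Bounds of FPL

*Proof of Theorem 4.3.* Let $\Phi=E\max_i(Z_i-\eta L_i)$. Fix a period with demand $d$, and put $\ell_i=\eta R(x_i,d)\in[0,\epsilon/2]$. Let $G$ be the lead of expert $I$ over the runner-up, with $G=\infty$ if $n=1$. Conditioning on the other experts' scores, (5) gives

$$P(I=i,\ G>u)\ge e^{-u}P(I=i).$$

When the $L_i$ are updated with the $Z_i$ held fixed, no score rises, so the top score falls by at least $\min\{\ell_I,G\}$. Thus $\Phi$ falls by at least

$$E\min\{\ell_I,G\}\ge\sum_iP(I=i)\int_0^{\ell_i}e^{-u}\,du=E[1-e^{-\ell_I}]\ge\frac{E[\ell_I]}{1+\epsilon/2},$$

where the last step uses $1-e^{-\ell}\ge\ell/(1+\ell)$.

Initially, $\Phi\le\ln n+\sum_iE\max\{Z_i-\ln n,\,0\}\le1+\ln n$. At the end, take the expert $i$ of STOPT's bucket. Since $E Z_i\ge0$, formula (3) gives $\Phi\ge-\eta L_i\ge-\eta(\Delta t+\operatorname{Reg}(\mathrm{STOPT}))$. Adding the decreases over all periods,

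$$\frac{\eta\,E[\operatorname{Reg}(\mathrm{FPL})]}{1+\epsilon/2}\le1+\ln n+\eta\bigl(\Delta t+\operatorname{Reg}(\mathrm{STOPT})\bigr).$$

Substituting $\eta=\epsilon/(2\mathbb C)$ gives the theorem. ∎
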